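# Maximum multiflows over time in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov studied minimum cost multiflows through a linear program with a parameter $p$. For two terminals, this is the program by which Ford and Fulkerson find a maximum flow over time with horizon $p$. We ask whether it keeps this meaning when any two of many terminals may exchange flow, and we show that it does.

Regard each edge as a road with several lanes and the same transit time in both directions. Each lane is given a direction, which it keeps throughout. We prove that the largest amount deliverable within $p$ steps, over all choices of directions, is attained by repeating an integral static multiflow. If instead each road has a prescribed capacity, equal in both directions, then an integral max-flow min-cut theorem over time holds. Network coding improves neither optimum. When a fixed commodity graph without isolated vertices specifies the permitted pairs, repetition is always optimal if and only if that graph is complete multipartite. For every other such graph the problem is NP-hard, with data written in binary.

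## 1. Introduction

Graphs are finite, undirected and simple unless stated otherwise, and $VG$ and $EG$ are the vertex and edge sets of $G$. We write $x^+=\max(x,0)$ and $g(A)=\sum_{e\in A}g(e)$. A *network* $N=(G,T,c,a)$ consists of a graph $G$, a set $T\subseteq VG$ of at least two *terminals*, positive integer capacities $c(e)$, and nonnegative integers $a(e)$. A *$T$-path* is a simple path joining distinct terminals. A *multiflow* $f$ gives nonnegative weights to $T$-paths so that each edge $e$ carries total weight at most $c(e)$.

For a positive integer $p$, consider the program

(1) maximize $\sum_P f(P)\,(p-a(P))$ over all multiflows $f$.

Let $\Phi$ be its optimum, and let $\Psi$ be its optimum over integer-valued $f$. Karzanov [Ka1] proved that (1) has a half-integral optimal solution and found one in strongly polynomial time. There $a$ is a cost, and $p$ is raised until $f$ becomes a cheapest maximum multiflow.

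For two terminals, (1) has another meaning. If $a$ is a transit time, its optimum is the largest amount that one terminal can send to the other within $p$ steps [FF]. Our question is whether (1) also solves a problem over time when every terminal may send to every other.

To state the problem, think of an edge $e$ as a road with $c(e)$ lanes. An *orientation* $\omega$ gives each edge $uv$ nonnegative rationals with $\omega(u,v)+\omega(v,u)=c(uv)$. An integral orientation amounts to a choice of direction for each lane.

The *expanded digraph* $D$ has nodes $(v,\theta)$ for $v\in VG$ and $\theta=0,\dots,p-1$. It has the following arcs, whenever both ends exist:

- *transit arcs* from $(u,\theta)$ to $(v,\theta+a(uv))$, of capacity $\omega(u,v)$, for both directions of each edge $uv$;
- *waiting arcs* from $(v,\theta)$ to $(v,\theta+1)$, of unlimited capacity.

A *journey* is a directed path in $D$ from a copy of one terminal to a copy of another. A *schedule* gives nonnegative weights to journeys within the arc capacities, and its *value* is the total weight. A *cut* is a set of transit arcs meeting all journeys. Let $\nu(\omega)$ be the largest value of a schedule and $\tau(\omega)$ the smallest capacity of a cut. Clearly $\nu(\omega)\le\tau(\omega)$. We study the problem

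(2) *find a schedule of maximum value, where either* (A) *any integral orientation may be chosen, or* (B) *any orientation may be chosen, or* (C) *the roads are two-way, that is, $\omega(u,v)=\omega(v,u)=c(uv)$.*

In version (C) we write $\omega=c$.

Suppose $h$ weights directed $T$-paths with $a(P)<p$ and puts load at most $\omega(u,v)$ on each pair $(u,v)$. Send $h(P)$ along $P$, without waiting, at each of the times $0,\dots,p-1-a(P)$. The result is a schedule of value $\sum h(P)(p-a(P))$, which we call *repeated*. Thus the optima in (A) and (B) are at least $\Psi$ and $\Phi$, respectively.

Earlier results give little reason to expect equality. Hall, Hippler and Skutella [HHS] proved that fractional multicommodity flow over time is NP-hard, even in series-parallel networks. Their polynomial cases restrict the transit times or the topology. In general networks, repeated static flows have served as approximations [FS]. Choosing lane directions is known as the *contraflow* problem. It reduces to [FF] for one source and one sink, while versions with several supplies or commodities are NP-hard [RAEP, AGS].

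For a *prescribed* orientation, repetition already fails in our model with two terminals $s,t$. Take $p=4$ and single lanes
$$(s,u),\quad (t,u),\quad (u,v),\quad (v,t),\quad (v,s)$$
with transit times $0,1,0,3,2$. One unit from $s$ to $t$ and one from $t$ to $s$ can use $(u,v)$ at different times, but a repeated schedule has value at most 1. In fact, computing $\nu(\omega)$ for a given $\omega$ is NP-hard with two terminals (Section 5). Nevertheless, the best orientation has an exact description.

**Theorem 1.** *Every integral orientation $\omega$ satisfies $\tau(\omega)\le\Psi$. Hence the optimum in* (A) *is $\Psi$, and it is attained by an integral repeated schedule. An optimal orientation and schedule can be found in time polynomial in the input size and the number $c(EG)$ of lanes.*

**Theorem 2.** (i) *Every orientation $\omega$ satisfies $\tau(\omega)\le\Phi$. The optimum in* (B) *is $\Phi$, and it is attained by splitting each edge evenly.*

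(ii) *In* (C), *$\nu(c)=\tau(c)=2\Phi$. An integral repeated schedule of this value can be found in strongly polynomial time.*

For $a=0$ and $p=1$, Theorem 1 follows easily from Mader's theorem on edge-disjoint $T$-paths [Ma]. In the same case, Theorem 2 follows from the Lovász–Cherkassky theorem [Lo, Ch] and its version for Eulerian digraphs (see [Fr]). For general $a$, the results of [Ka1, Ka2, HP] determine $\Phi$ and $\Psi$, and so concern only repeated schedules. What is new here is the matching upper bound for all schedules. We know of no earlier exact polynomial algorithm for maximum flows over time on arbitrary graphs with arbitrary transit times whose commodities cannot be merged into one.

The proofs run as follows. A static dual solution places the vertices on a star. The placement labels the nodes of $D$, and the arcs along which the label fails to be monotone form a cut (Section 2). This suffices for Theorem 2. For Theorem 1 we also shift the clock at each vertex, in a way that depends on the orientation. Choosing the best shifts is dual to a circulation problem with capacity two on every lane. Reducing the circulation modulo two produces exactly the parity condition of the weighted Mader theorem (Section 3).

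The theorems also determine how much is lost by fixing the directions. Call a schedule *reversible* if it is required only that, at each time, the amounts entering an edge $e$ from its two ends add up to at most $c(e)$.

**Corollary.** *A reversible schedule has value at most $2\Phi\le3\Psi$. Both factors are best possible.*

In the terminology of [AGS], the price of orientation for our problem is exactly 3. That paper obtains the same constant, by another method, for one commodity with supplies and demands.

Next, one may let the vertices combine messages instead of forwarding them. Such *network coding* can beat routing under deadlines [WC, HWZ], and in undirected networks even without deadlines [ZLL]. In Section 4 we define codes and prove the following.

**Theorem 3.** *In each version of* (2), *the total throughput of a zero-error network code, carrying independent messages between ordered pairs of terminals, is at most the optimum of* (2).

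Finally, let $H$ be a *commodity graph* on $T$ without isolated vertices. Allow only journeys, in either direction, between terminals adjacent in $H$. Static minimum cost multiflows have bounded denominators exactly when $H$ is complete multipartite (see [Ka1]). The same boundary appears over time.

**Theorem 4.** (i) *If $H$ is complete multipartite, each version of* (2) *has an optimal schedule that is repeated. It can be found within the time bounds of Theorems 1 and 2.*

(ii) *For every other fixed $H$, each version has an instance in which no repeated schedule is optimal. Moreover, computing the optimum is NP-hard when $c$, $a$ and $p$ are written in binary.*

## 2. Stars and labellings

In this section $\omega$ is any nonnegative capacity function on the ordered pairs $(u,v)$ with $uv\in EG$.

Order the set $L=T\cup\{\bot,\top\}$ by $\bot<s<\top$ for $s\in T$, with distinct terminals incomparable. Define the *charge*
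$$
\kappa(\alpha,\alpha')=\begin{cases}0&\text{if }\alpha\le\alpha',\\ 2&\text{if }(\alpha,\alpha')=(\top,\bot),\\ 1&\text{otherwise.}\end{cases}
$$
A *labelling* is a map $\Lambda$ from the nodes of $D$ to $L$ that is nondecreasing along waiting arcs and satisfies $\Lambda(s,\theta)=s$ for all $s\in T$ and all $\theta$. An arc is charged $\kappa(\Lambda(\text{tail}),\Lambda(\text{head}))$. The *weight* of $\Lambda$ is the sum, over transit arcs, of capacity times charge.

The labels record whether no terminal, one terminal or several terminals may reach a node. A similar distinction is used in approximating directed multiway cuts [CM].

**(2.1)** *The weight of every labelling is at least $\tau(\omega)$.*

*Proof.* The ends of a journey have incomparable labels. So some arc of the journey has positive charge, and it is a transit arc. The arcs of positive charge therefore form a cut. •

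Let $Y$ be the metric star with one *leg* of length $p/2$ for each terminal. A *placement* is a map $\rho:VG\to Y$ that sends each terminal to the free end of its leg. Write $r(v)$ for the distance of $\rho(v)$ from the centre, and $d(uv)$ for the distance between $\rho(u)$ and $\rho(v)$. Placements are the potentials of [Ka1] in the form used in [HP]. The next observation is standard.

**(2.2)** *Let $\ell\ge0$ be a length function on a multigraph with vertex set $VG$, under which distinct terminals are at distance at least $p$. Then some placement satisfies $d(uv)\le\ell(e)$ for every edge $e$ with ends $u,v$.*

*Proof.* Put $r(v)=(p/2-\operatorname{dist}_\ell(v,T))^+$. If $r(v)>0$, the terminal nearest to $v$ is unique, and we place $v$ on its leg at distance $r(v)$ from the centre. Otherwise we place $v$ at the centre.

If $\rho(u)$ and $\rho(v)$ lie on a common leg, then $d(uv)=|r(u)-r(v)|\le\ell(e)$. Otherwise $u$ and $v$ have different nearest terminals. Then $(p/2-r(u))+\ell(e)+(p/2-r(v))\ge p$, so $d(uv)=r(u)+r(v)\le\ell(e)$. •

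Ford and Fulkerson obtain a cut over time by reading the potential of a vertex as a time threshold. We use two thresholds at each vertex and allow them to move together. A *shift* is a function $y:VG\to\mathbf R$ that vanishes on $T$. Given $\rho$ and $y$, put $b(u,v)=a(uv)+y(u)-y(v)$ and

$$
F(\rho,y)=\sum_{(u,v)}\omega(u,v)\Big[\big(d(uv)-b(u,v)\big)^++\big(-d(uv)-b(u,v)\big)^+\Big].\tag{3}
$$

The numbers $b(u,v)$ may be negative.

**(2.3) Lemma.** *For every placement $\rho$ and shift $y$, there is a labelling of weight at most $F(\rho,y)$.*

*Proof.* For $z\in\mathbf R$ define
$$
\lambda_v(z)=\begin{cases}\bot&\text{if }z<-r(v),\\ s&\text{if }-r(v)\le z<r(v)\text{ and }\rho(v)\text{ lies on the leg of }s,\\ \top&\text{if }z\ge r(v).\end{cases}
$$
The middle case does not occur when $\rho(v)$ is the centre. For $0\le\xi<1$ put
$$\Lambda_\xi(v,\theta)=\lambda_v\big(\theta+\xi-p/2-y(v)\big).$$
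This is nondecreasing in $\theta$. For a terminal $s$ the argument lies in $[-p/2,p/2)$, so the label is $s$. Hence $\Lambda_\xi$ is a labelling.

Fix $(u,v)$, and write $b=b(u,v)$ and $d=d(uv)$. The corresponding transit arc leaving $(u,\theta)$ has tail label $\alpha=\lambda_u(z)$ and head label $\alpha'=\lambda_v(z+b)$, where $z=\theta+\xi-p/2-y(u)$. We claim that

$$
\int_{\mathbf R}\kappa\big(\lambda_u(z),\lambda_v(z+b)\big)\,dz=(d-b)^++(-d-b)^+.\tag{4}
$$

Suppose first that $\rho(u)$ and $\rho(v)$ lie on a common leg. Both labels then belong to one chain $\bot<s<\top$, so
$$\kappa(\alpha,\alpha')=\mathbf 1[\alpha\ne\bot,\ \alpha'=\bot]+\mathbf 1[\alpha=\top,\ \alpha'\ne\top].$$
The two events are $-r(u)\le z<-r(v)-b$ and $r(u)\le z<r(v)-b$. Their lengths are $(r(u)-r(v)-b)^+$ and $(r(v)-r(u)-b)^+$. Since $d=|r(u)-r(v)|$, this gives (4).

Otherwise $d=r(u)+r(v)$, and $\alpha,\alpha'$ are never the same terminal. Therefore
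$$\kappa(\alpha,\alpha')=\mathbf 1[\alpha\ne\bot,\ \alpha'\ne\top]+\mathbf 1[\alpha=\top,\ \alpha'=\bot].$$
Now the events are $-r(u)\le z<r(v)-b$ and $r(u)\le z<-r(v)-b$. Their lengths are $(d-b)^+$ and $(-d-b)^+$, so (4) holds again.

As $\theta$ and $\xi$ vary, $z$ takes each real value at most once. By (4), the mean weight of $\Lambda_\xi$ over $\xi\in[0,1)$ is at most $F(\rho,y)$. Some $\xi$ therefore gives the required labelling. •

## 3. Orientations

We begin with Theorem 2, which needs no shifts.

**(3.1)** *For every orientation there is a labelling of weight at most $\Phi$. For $\omega=c$ there is one of weight at most $2\Phi$.*

*Proof.* By linear programming duality for (1), there is $l\ge0$ on $EG$ with $\sum c(e)l(e)=\Phi$ such that distinct terminals are at $(a+l)$-distance at least $p$. By (2.2), some placement has $d\le a+l$. Take $y=0$. Then $b=a\ge0$, so the bracket in (3) is at most $l(uv)$. Now apply (2.3). •

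*Proof of Theorem 2.* The upper bounds follow from (2.1) and (3.1). It remains to construct an integral repeated schedule of value $2\Phi$ for $\omega=c$, since halving it settles (i). We may assume $\Phi>0$.

First let $a$ be positive. We use the double covering digraph $\Gamma$ of [Ka1, Section 2], which has a projection to $G$ with the following properties.

- Above an edge $uv$ there are either no arcs or two arcs of capacity $c(uv)$. One of the two projects to $(u,v)$ and the other to $(v,u)$. All remaining arcs project to vertices.
- Source-to-sink paths of $\Gamma$ project to $T$-paths.
- There is an integral flow in $\Gamma$, decomposed into paths $P_i$ with integer weights $\alpha_i$, such that the weights $\alpha_i/2$ on the projections solve (1) optimally. It can be found in strongly polynomial time.

Keep the direction of each projected path and give it the full weight $\alpha_i$. By the first property, each ordered pair $(u,v)$ has load at most $c(uv)$. Repetition gives a schedule of value $2\Phi$.

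For general $a$, apply this construction to $a'=Ka+1$ and $p'=Kp$, where $K=2c(EG)+1$. The optimum $\Phi'$ for these data is at least $K\Phi-c(EG)$. The resulting integer path weights $h$ satisfy
$$K\sum h(P)(p-a(P))\ \ge\ 2\Phi'\ >\ K(2\Phi-1).$$
Since (1) has a half-integral optimal solution, $2\Phi$ is an integer. Hence $\sum h(P)(p-a(P))\ge2\Phi$. Discard the paths with $a(P)\ge p$ and repeat the others. •

We turn to integral orientations. Let $G'$ be the multigraph in which each edge $e$ is replaced by $c(e)$ parallel *lanes*, each with transit time $a(e)$. Then $\Psi$ is the maximum of $\sum(p-a(P))$ over families of edge-disjoint $T$-paths in $G'$.

Let $\delta(X)$ be the set of lanes with exactly one end in $X$. A *fragment* is a pair $\varphi=(X_\varphi,U_\varphi)$ with $X_\varphi\subseteq VG-T$, $U_\varphi\subseteq\delta(X_\varphi)$ and $|U_\varphi|$ odd. Let $\chi_\varphi$ equal $1$ on $U_\varphi$, $-1$ on $\delta(X_\varphi)-U_\varphi$, and $0$ on all other lanes. We use Karzanov's weighted form of Mader's theorem [Ka2]; see also its extension in [HP].

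**(3.2)** *There are numbers $\gamma(e)\ge0$ for the lanes and $\beta_\varphi\ge0$ for the fragments such that*
$$\ell:=a+\gamma+\sum_\varphi\beta_\varphi\chi_\varphi$$
*is nonnegative, distinct terminals are at $\ell$-distance at least $p$, and*
$$\Psi=\gamma(EG')+\sum_\varphi\beta_\varphi(|U_\varphi|-1).$$
*An optimal family of paths can be found in time polynomial in the size of $G'$, $a$ and $p$.*

Call a set $J$ of lanes *even* if it has even degree at every vertex outside $T$. For such $J$, the integer $\chi_\varphi(J)$ has the parity of $|J\cap\delta(X_\varphi)|$, so it is even. It is also at most the odd number $|U_\varphi|$. Therefore

$$
\chi_\varphi(J)\le|U_\varphi|-1\ \text{ for all }\varphi,\qquad\text{and hence}\qquad(\ell-a)(J)\le\Psi.\tag{5}
$$

The next lemma connects shifts with even sets.

**(3.3) Lemma.** *For every integral orientation and every placement $\rho$, there are a shift $y$ and an even set $J$ such that $F(\rho,y)\le(d-a)(J)$.*

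*Proof.* Direct the lanes according to the orientation. Replace each lane $e$, directed from $u$ to $v$, by two arcs from $u$ to $v$. Give them capacity one and profits $d(e)-a(e)$ and $-d(e)-a(e)$. Maximize the profit of a flow $x$ on these arcs, subject to $0\le x\le1$ and conservation at every vertex outside $T$.

The dual variables of the conservation constraints form a shift $y$. By linear programming duality, the maximum profit equals
$$\min_y\ \sum_{\text{arcs }(u,v)}\big(\text{profit of the arc}+y(v)-y(u)\big)^+.$$
By (3), this is $\min_yF(\rho,y)$.

The constraint matrix is totally unimodular, so there is an integral optimal $x$. Let $J$ consist of the lanes for which exactly one of the two arcs carries flow. At a vertex outside $T$, inflow equals outflow, so their sum is even. Thus $J$ is even.

A lane $e\in J$ contributes at most $d(e)-a(e)$ to the profit. Any other lane $e$ contributes $0$ or $-2a(e)\le0$. So the maximum profit is at most $(d-a)(J)$. •

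*Proof of Theorem 1.* Take $\ell$ from (3.2). By (2.2), there is a placement with $d\le\ell$ on all lanes. Given an integral orientation, take $y$ and $J$ from (3.3). By (2.3) and (5),

(6) there is a labelling of weight at most $F(\rho,y)\le(d-a)(J)\le(\ell-a)(J)\le\Psi$.

Hence $\nu(\omega)\le\tau(\omega)\le\Psi$, by (2.1).

Conversely, find an optimal family of edge-disjoint $T$-paths in $G'$, and discard those with $a(P)\ge p$. Direct each remaining path from one end to the other, and direct unused lanes arbitrarily. Repetition gives an integral schedule of value $\Psi$. •

*Proof of the Corollary.* A reversible schedule is feasible for $\omega=c$, so its value is at most $2\Phi$.

Spread an optimal solution of (1) evenly over parallel lanes. This gives a multiflow in $G'$ with loads $x(e)\le1$. Each of its paths has $\ell$-length at least $p$, so
$$\Phi\le(\ell-a)\cdot x=\gamma\cdot x+\sum_\varphi\beta_\varphi\,(\chi_\varphi\cdot x).$$
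The lanes of a $T$-path form an even set. So if $|U_\varphi|=1$, then $\chi_\varphi\cdot x\le0$ by (5). If $|U_\varphi|\ge3$, then $\chi_\varphi\cdot x\le|U_\varphi|\le\frac32(|U_\varphi|-1)$. Together with $\gamma\cdot x\le\gamma(EG')$, this gives $\Phi\le\frac32\Psi$.

For sharpness, take a triangle $v_1v_2v_3$ with transit times 1, and join a terminal $s_i$ to each $v_i$ by an edge with transit time 0. Let $c=1$ and $p=2$. Every $T$-path uses two of the three pendant edges and has $p-a(P)\le1$. It follows that $\Psi=1$ and $\Phi=3/2$. A reversible schedule of value 3 sends one unit along each path $s_iv_iv_{i+1}s_{i+1}$ at time 0, with indices modulo 3. •

## 4. Network coding

For each ordered pair of distinct terminals, let $M_{st}$ be a *message*. The messages are mutually independent random variables with finitely many values, and $M$ denotes their collection. Initially the node $(s,0)$ holds the messages $M_{st}$, $t\in T-\{s\}$.

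A *code of block length $n$* is a fixed finite sequence of *transmissions* along arcs of $D$. Each transmission is a function of what its tail currently holds, and afterwards its head holds it too. Its *size* is the binary logarithm of the cardinality of its alphabet. On each transit arc, the total size must be at most $n$ times the capacity. At the end, each $M_{st}$ must be a function of what $(t,p-1)$ holds.

The *throughput* of the code is $\operatorname{Ent}(M)/n$, where $\operatorname{Ent}$ denotes entropy in bits. A rational schedule is a special code, whose throughput is its value. Theorem 3 follows from (3.1), (6) and the next statement.

**(4.1)** *The throughput of any code is at most the weight of any labelling.*

*Proof.* Fix a labelling and let $k=|T|$. At each stage of the code, let $Z$ consist of all transmissions made so far into nodes labelled $\bot$. For $s\in T$, let $K_s$ consist of $Z$, the messages originating at $s$, and all transmissions made so far into nodes labelled $s$. Then $Z$ determines everything held at nodes labelled $\bot$, and $K_s$ determines everything held at nodes labelled $s$. Put
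$$\Theta=\sum_{s\in T}\operatorname{Ent}(K_s)-(k-2)\operatorname{Ent}(Z).$$
Initially $\Theta=\operatorname{Ent}(M)$.

Consider a transmission $X$ of size $q$, with tail label $\alpha$ and head label $\alpha'$. We claim that it increases $\Theta$ by at most $q\,\kappa(\alpha,\alpha')$.

If $\alpha'=\top$, nothing changes.

If $\alpha'=t\in T$, the increase is $\operatorname{Ent}(X\mid K_t)\le q$. It is zero when $\alpha\le t$.

If $\alpha'=\bot$, put $g=\operatorname{Ent}(X\mid Z)\le q$. Then $\operatorname{Ent}(Z)$ increases by $g$. Each $\operatorname{Ent}(K_s)$ increases by at most $g$, because $K_s$ contains $Z$. For $\alpha=\bot$ we have $g=0$. For $\alpha=s\in T$, the entropy of $K_s$ is unchanged, so $\Theta$ increases by at most $(k-1)g-(k-2)g=g$. For $\alpha=\top$, it increases by at most $2g$. This proves the claim.

Thus the total increase of $\Theta$ is at most $n$ times the weight of the labelling.

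At the end, $K_s$ determines the collection $M^s$ of all messages from or to $s$. Each message occurs in exactly two of these collections. Shearer's inequality [CGFS], applied conditionally on $Z$, gives $\sum_s\operatorname{Ent}(M^s\mid Z)\ge2\operatorname{Ent}(M\mid Z)$. Therefore
$$\Theta=2\operatorname{Ent}(Z)+\sum_s\operatorname{Ent}(K_s\mid Z)\ \ge\ 2\operatorname{Ent}(Z)+2\operatorname{Ent}(M\mid Z)\ \ge\ 2\operatorname{Ent}(M).$$
So $\Theta$ has increased by at least $\operatorname{Ent}(M)$. •

## 5. Commodity graphs

*Proof of Theorem 4(i).* Let $T_1,\dots,T_m$ be the classes of $H$. Form a network $N'$ whose only terminals are new vertices $t_1,\dots,t_m$. Join $t_i$ to each vertex of $T_i$ by an edge of transit time 0 and capacity $2c(EG)$. An orientation of $N$ extends to $N'$ by splitting the new edges evenly, and this preserves integrality.

Given a schedule for $N$ and $H$, delete the initial and final waiting arcs of its journeys. Then at most $c(EG)$ units start at any node of $D$, and at most that many end there. So the schedule extends to $N'$ with the same value.

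Conversely, Theorems 1 and 2 give an optimal repeated schedule for $N'$. Cut each of its paths at the first terminal after its start. This does not lower the value. Deleting the first and last edge of each path then gives a repeated schedule for $N$ and $H$ with the same value. •

From now on, assume that $H$ is not complete multipartite. Then some vertex $s_1$ is distinct from, and adjacent to neither of, the ends of an edge $s_2t_2$. Choose a neighbour $t_1$ of $s_1$. These four terminals are distinct, and

$$
s_1t_1,\ s_2t_2\in EH,\qquad s_1s_2,\ s_1t_2\notin EH.\tag{7}
$$

In the networks below, all other terminals are isolated vertices. Theorem 4(ii) consists of the next two statements.

**(5.1)** *There is a network in which no repeated schedule is optimal, in any of the three versions.*

*Proof.* Take $p=4$ and edges $s_1u,\ s_2u,\ uv,\ vt_1,\ vt_2$ of capacity one, with transit times $0,1,0,3,2$. The only permitted paths with $a(P)<4$ join $s_1$ with $t_1$ and $s_2$ with $t_2$. Both have transit time 3 and contain $uv$. So a repeated schedule has value at most 1 in (A) and (B), and at most 2 in (C).

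Journeys along these two paths in the same direction use $uv$ at different times. This gives value 2 in (A) and (B), and value 4 in (C). •

The last proof reduces from PARTITION by a chain of two-route choices, a familiar device for flows over time (cf. [HHS]). Here it must work with no supplies or demands, on undirected edges, and with only (7) known about $H$.

**(5.2)** *In each version, computing the optimum is NP-hard.*

*Proof.* Let $h_1,\dots,h_n$ be positive integers with sum $2B$, each at most $B$. It is NP-complete to decide whether some of them add up to $B$. Put $W=(B+1)^2$. Define a digraph $Q$ by the following table, where $i=1,\dots,n$.

| arcs | delay | capacity |
|---|---|---|
| $(s_1,v_0)$ | $0$ | $2W$ |
| $(v_{i-1},v_i)$ | $h_i$ | $2W$ |
| $(v_{i-1},x_i)$, $(x_i',v_i)$, $(x_i',t_2)$ | $0$ | $2W$ |
| $(x_i,x_i')$ | $0$ | $W$ |
| $(s_2,x_i)$ | $0$ | $W-1$ |
| $(v_n,t_1)$ | $W-1-B$ | $2W$ |

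Give the vertices the heights
$$\eta(s_1)=\eta(s_2)=0,\quad \eta(v_i)=3i+1,\quad \eta(x_i)=3i-1,\quad \eta(x_i')=3i,\quad \eta(t_1)=\eta(t_2)=6n+4,$$
including $\eta(v_0)=1$. Every arc of $Q$ goes upward. Let $G$ be the underlying graph, with the capacities in the table. For an arc $(u,v)$, let $a(uv)$ be its delay plus $W(\eta(v)-\eta(u))$. Put $p=W(6n+5)$.

A walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$ with a downward step takes time at least $W(6n+6)>p$. So does any walk between $t_1$ and $t_2$. Since $s_1s_2\notin EH$, every permitted journey follows a directed path of $Q$ from $\{s_1,s_2\}$ to $\{t_1,t_2\}$, either forward or backward.

Let $\mu$ be the optimum when all lanes point upward. The reflection $\theta\mapsto p-1-\theta$ turns backward journeys into forward ones. Applying it to the backward part of a schedule shows that the optimum is $\mu$ in (A) and (B), and at most $2\mu$ in (C). An optimal upward schedule together with its reflection attains $2\mu$ in (C). It therefore suffices to determine the answer to the PARTITION instance from $\mu$.

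Call $\theta-W\eta(v)$ the *local time* of $(v,\theta)$. Along an upward journey it stays in $\{0,\dots,W-1\}$, and on a transit arc it increases by the delay.

*Suppose $\sum_{i\in I}h_i=B$.* Take the $s_1$–$t_1$ path that uses $(v_{i-1},v_i)$ for $i\in I$ and the route through $x_i,x_i'$ for $i\notin I$. Take also the path with the opposite choices. Both have total delay $W-1$. Send $W-B$ units along each at time 0. Each arc $(x_i,x_i')$ is used by exactly one of them, at a local time $\theta_i\le B$.

In addition, send $W-1$ units from $s_2$ to each $x_i$ at each of the times $0,\dots,W-1$. Forward them through $x_i'$ to $t_2$ as early as the remaining capacity permits. At local time $\theta_i$, a queue of $W-1-B$ units forms at $x_i$. It then shrinks by one unit per step, so it is cleared by local time $W-1$. Hence
$$\mu\ \ge\ nW(W-1)+2(W-B)\ =\ nW(W-1)+2B(B+1)+2.$$

*Suppose no subset has sum $B$.* Put $z_i=h_i/(B+1)\le1$. At each of the $W$ local times, give the copy of $(x_i,x_i')$ the price $z_i$ and the copy of $(s_2,x_i)$ the price $1-z_i$.

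A journey from $s_2$ uses both of these arcs for some $i$, so it pays at least 1. A journey from $s_1$ ends at $t_1$, by (7). Its arcs $(v_{i-1},v_i)$ have total delay at most $B$, and hence at most $B-1$. The indices $i$ for which it uses $(x_i,x_i')$ then have $\sum h_i\ge B+1$, so this journey also pays at least 1. Consequently
$$\mu\ \le\ \sum_{i=1}^nW\big(Wz_i+(W-1)(1-z_i)\big)\ =\ nW(W-1)+2B(B+1).$$
Thus $\mu$ decides the instance. •

The same construction proves the claim in the Introduction about prescribed orientations. Keep the directions of $Q$, identify $s_1$ with $t_2$, and identify $s_2$ with $t_1$. Two terminals remain. Every journey between them contains a journey from $s_1$ to $t_1$ or from $s_2$ to $t_2$ in the original network, so both estimates for $\mu$ still apply. Hence evaluating a given orientation is NP-hard with two terminals, although Theorem 2 finds the maximum over all orientations in strongly polynomial time.
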